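# Bounding the growth in rank-structured QR by random shifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the factor $\hat\gamma_1(p)$ that governs the backward error of the rank-structured QR iteration on the colleague matrix of a monic polynomial $p$ of degree $n$. Casulli and Robol found it to be usually far below its a priori bound $\|p\|$, and asked whether its occasional growth can be prevented by the choice of shifts. We show that with the usual shifts it can be exponential in $n$ even if all roots have modulus at most $2$. We then answer the question for the single-shift iteration in exact arithmetic, with standard deflation at a tolerance of at most $\min\{1/\|p\|,1/(8n^3)\}$. Let $\rho\ge1$ bound the moduli of the roots, and insert $O(\log(n\rho\|p\|))$ random shifts before each batch of shifts requested by an arbitrary adaptive strategy. With probability $1-\alpha$, the factor stays below $\rho^2$ times a polynomial in $n$, $\log(\rho\|p\|)$, $1/\alpha$ and the number of sweeps. No strategy achieves a smaller exponent of $\rho$. The proof rests on a theorem for arbitrary Hessenberg matrices: after the first random shifts, the QR iterates can be diagonally scaled to a size determined by the pseudospectral radius, however large their norm is. In floating point arithmetic we prove the same bound for batches of one shift, if the sweeps are well conditioned and the unit roundoff is polynomially small in $\|p\|$ and the other parameters.

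## 1. Introduction

The QR iteration acts by unitary similarities, so the norm of the iterates never changes. The norm does not say where the large entries of an iterate are located. This is irrelevant to the classical error analysis, but it decides the accuracy of fast variants that store only a few diagonals.

An important example is the colleague matrix of a monic polynomial $p$ in the Chebyshev basis. It has the form $F+uv^*$, where $F$ is Hermitian, $\|F\|\le1$, and $\|u\|\|v\|\approx\|p\|$. When $p$ approximates a smooth function, $\|p\|$ is typically huge, while the roots have moderate size. A normwise backward stable eigensolver only guarantees an error of order $\|p\|^2\epsilon_m$ on the coefficients [6, 10, 11]. The order $\|p\|\epsilon_m$ is reached if $F$, $u$ and $v$ have separately small backward errors [12].

Eidelman, Gemignani and Gohberg [7] gave an implicit QR iteration for such matrices that costs $O(n)$ operations per sweep. Casulli and Robol [3] proved that its backward error on $p$ is of order $\hat\gamma_1(p)\|p\|\epsilon_m$, where $\hat\gamma_1(p)$ measures the entries of $uv^*$ near the diagonal throughout the run. Their only a priori bound on this factor is of order $\|p\|$. They observed much smaller values in all tests, with substantial growth in one, and asked whether a better shifting strategy could avoid that growth.

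Serkh and Rokhlin [15] later obtained an unconditionally stable rootfinder by changing the sweep: they use explicit QR steps and correct one generator. Their method does not prevent large entries from reaching the diagonal. To our knowledge, no a priori bound that improves on $\|p\|$ has been proved for $\hat\gamma_1(p)$ under any shifting strategy. We prove such a bound here. It concerns the iterates themselves, and does not improve the error bound of [15].

### 1.1. Main contributions

We first show that the growth can be as large as possible, up to a power of $n$. For $p=T_n+2^n$, whose roots have modulus at most $2$, the first sweep with the Wilkinson or Rayleigh shift gives $\hat\gamma_1(p)\ge2^n/(\sqrt2\,n^{3/2})$.

We then describe a safeguard that can be added to any strategy. The strategy requests shifts in batches, and logarithmically many random shifts are applied before each batch. Every requested shift is used, and the sweep is left unchanged. For the single-shift iteration with standard deflation at a small tolerance, we prove the following.

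- **Arbitrary matrices (Theorem 3.5).** In exact arithmetic and with high probability, the entries on and below the diagonal are bounded by a polynomial multiple of the pseudospectral radius, once the first random shifts have been applied. The unreduced blocks of the iterates can be diagonally scaled to that size. Without randomization the spectrum gives no such control, since Ritz values can be prescribed independently of the eigenvalues [5].
- **Colleague matrices (Theorem 3.8).** In exact arithmetic and with high probability, $\hat\gamma_1(p)$ is at most a polynomial multiple of $\rho^2$, where $\rho\ge1$ bounds the roots. The norm of $p$ enters only through its logarithm, and the exponent $2$ is optimal.
- **Floating point arithmetic (Theorem 3.10).** The same bound holds for the computed generators if each batch has one shift, the sweeps are well conditioned, and $\epsilon_m$ is polynomially small in $\|p\|$ and the other parameters.

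The polynomial factors are large, and we have not optimized them. Theorem 3.10 does not cover the regime $\|p\|\approx1/\epsilon_m$. As in [3], we do not prove that a particular strategy converges, and our bounds depend on the number of sweeps.

The random shifts simulate the Toda flow for a short random complex time. The entries to be bounded are logarithmic derivatives along this flow, and a logarithmic derivative is rarely large. The link between QR and the Toda flow goes back to [4, 16], and Lemma 3.2 uses the flow in the form studied in [8]. Lemma 3.4 is in the spirit of classical estimates for logarithmic derivatives of polynomials [9]. Randomness was used to bound growth in Gaussian elimination in [14], and randomly perturbed QR shifts appear, for a different purpose, in [2].

### 1.2. Notation

Norms are Euclidean or spectral, and $\|p\|$ is the norm of the coefficient vector. Submatrices are written as $A_{i:j,k:l}$. The Chebyshev polynomials of the two kinds are $T_j$ and $U_j$. Recall that $|U_{j-1}|\le j$ on $[-1,1]$. The unit roundoff is $\epsilon_m$.

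The subdiagonal entries of an upper Hessenberg matrix are $\beta_i=A_{i+1,i}$. The matrix is *unreduced* if none of them vanishes, and a *block* is a maximal unreduced diagonal block.

We use $S$ for a bound on the number of sweeps, $\alpha\in(0,1)$ for a failure probability, and $2N$ for the number of random shifts per batch. We write $a\lesssim b$ if $a$ is at most $b$ times a fixed polynomial in $n,N,S,1/\alpha$. Arithmetic is exact unless stated otherwise.

## 2. Structured QR iteration

Let $p=T_n+\sum_{j<n}p_jT_j$ with $n\ge3$. Its roots are the eigenvalues of the colleague matrix

$$
C=F_0+e_1v_0^*,\qquad v_0^*=-\tfrac12\begin{bmatrix}p_{n-1}&\cdots&p_1&\sqrt2\,p_0\end{bmatrix}. \tag{2.1}
$$

Here $F_0$ is symmetric tridiagonal with zero diagonal. Its subdiagonal entries equal $1/2$, except for the last one, which is $1/\sqrt2$. Its eigenvalues are the zeros of $T_n$, so $\|F_0\|\le1$.

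### 2.1. Hermitian-plus-rank-one QR

A sweep with shift $\sigma$ on an unreduced Hessenberg matrix $A$ applies a sequence of similarities by rotations $G_1,G_2,\dots$. The rotation $G_k$ acts on the indices $k,k+1$ as

$$
\begin{bmatrix}c_k&-\bar s_k\\ s_k&\bar c_k\end{bmatrix}.
$$

Each intermediate matrix is Hessenberg except for one entry, the bulge. Put $Q_k=G_1\cdots G_k$ and let $Q$ be the full product. Then $A-\sigma I=QR$ with $R=(r_{ij})$ upper triangular, and the result is $A'=Q^*AQ=RQ+\sigma I$. Comparing subdiagonal entries gives

$$
|\beta_k|=|s_kr_{kk}|,\qquad |\beta'_k|=|s_kr_{k+1,k+1}|. \tag{2.2}
$$

After several sweeps, the accumulated unitary matrix is the unitary factor of $q(A)$, where $q$ has the shifts as its zeros. We assume throughout that no shift is exactly an eigenvalue of the block to which it is applied.

The algorithm of [3, 7] stores only the diagonal, the subdiagonal, the bulge, and the transformed vectors $u,v$, starting from $u=e_1$ and $v=v_0$. The other entries are recovered from the Hermitian-plus-rank-one structure. A deflation sets to zero an entry with $|\beta_i|\le\mathrm{tol}$. This changes only the positions $(i+1,i)$ and $(i,i+1)$, by a matrix of norm at most $\mathrm{tol}$.

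Following [3], let

$$
\gamma_1(u,v)=\max_{1\le i<n}\|u_{i:i+2}\|\,\|v_{i-1:i+1}\|,
$$

where indices outside $1,\dots,n$ are omitted. Let $\hat\gamma_1(p)$ be the maximum of this quantity over the initial vectors and those obtained after each rotation.

**Theorem 2.1 (from [3, Section 3.3]).** *Suppose that the single-shift iteration, run on $C$ in floating point arithmetic with $\mathrm{tol}=\epsilon_m$, terminates within $S$ sweeps. Then the computed eigenvalues are the roots of a polynomial $p+\delta p$ with*

$$
\|\delta p\|\lesssim(1+\hat\gamma_1(p))\,\|p\|\,\epsilon_m
$$

*to first order in $\epsilon_m$, where $\hat\gamma_1(p)$ refers to the computed vectors.*

### 2.2. Growth with the usual shifts

Every proper trailing principal submatrix of $C$ is a submatrix of $F_0$. A first shift chosen among its eigenvalues therefore lies in $[-1,1]$. This includes the Rayleigh and Wilkinson shifts.

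**Proposition 2.2.**

1. *The roots of $p=T_n+2^n$ have modulus at most $2$. If the first shift lies in $[-1,1]$, then $\hat\gamma_1(p)\ge2^n/(\sqrt2\,n^{3/2})$.*
2. *For every $\rho\ge2$, the roots of $p=T_n+(\rho^2/4)T_{n-2}$ have modulus at most $\rho$, and $\hat\gamma_1(p)\ge\rho^2/8$ for every choice of shifts.*

*Proof.* We first relate roots and coefficients for a general monic $p$ with roots $\lambda_j$. With $x=(w+w^{-1})/2$,

$$
2w^np(x)=\prod_{j=1}^n(w^2-2\lambda_jw+1). \tag{2.3}
$$

Put $\rho_0=\max\{1,\max_{k\ge1}|p_{n-k}|^{1/k}\}$. The coefficient of $w^{2n-k}$ in (2.3) has modulus at most $2\rho_0^k$, so all zeros satisfy $|w|<3\rho_0$. Conversely, if $\rho\ge1$ bounds the roots, the coefficients of (2.3) are dominated by those of $(w+\rho)^{2n}$. Thus

$$
\max_j|\lambda_j|\le2\rho_0,\qquad |p_{n-k}|\le(2n\rho)^k. \tag{2.4}
$$

Part 2 follows, because initially $|u_1v_2|=\rho^2/8$.

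In part 1, a root corresponds to a $w$ with $1\le|w|^n\le2^{n+1}+1\le3^n$, so its modulus is at most $2$. The rotations $G_1,\dots,G_{n-2}$ leave $v=-2^ne_n/\sqrt2$ unchanged. The unit vector $Q_{n-2}e_{n-1}$ is supported on the first $n-1$ coordinates. It is orthogonal to the first $n-2$ columns of $C-\sigma I$, which are those of $F_0-\sigma I$. Its entries are therefore proportional to $U_0(\sigma),\dots,U_{n-2}(\sigma)$. After these rotations, $|u_{n-1}|$ equals the modulus of its first entry, which is at least $n^{-3/2}$. Finally, $\gamma_1(u,v)\ge|u_{n-1}v_n|$. ∎

By (2.4), the number $2\rho_0$ bounds the roots and exceeds $\max\{1,\max_j|\lambda_j|\}$ by at most a factor $4n$. It costs $O(n)$ operations to compute.

### 2.3. Randomized shifts

We describe the safeguard for any unreduced $n\times n$ Hessenberg matrix $A_0$. Let $\Omega,\eta>0$ satisfy

$$
\|(xI-A_0)^{-1}\|\le1/\eta\quad\text{for all }|x|\ge\Omega,\qquad \mathrm{tol}\le\frac{\eta}{2n}. \tag{2.5}
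$$

Thus $\Omega$ bounds the $\eta$-pseudospectral radius. Let $N\ge3$ be the least integer with $(N+1)!\ge11n\Omega/\eta$, and put

$$
\Lambda=2n^{3/2}N\sqrt{S/\alpha},\qquad L_1=600n^2\Lambda\Omega,\qquad L_2=32n^2\Lambda L_1. \tag{2.6}
$$

The random shifts are multiples of the zeros $\xi_j$ of the truncated exponential

$$
E_N(x)=\sum_{k=0}^N\frac{x^k}{k!}=\prod_{j=1}^N\Big(1-\frac{x}{\xi_j}\Big).
$$

The identity $e^{-x}E_N(x)=1-\int_0^xe^{-t}t^N\,dt/N!$ gives

$$
|e^{-x}E_N(x)-1|\le\frac{e^{|x|}|x|^{N+1}}{(N+1)!}. \tag{2.7}
$$

For $|x|\le(N+1)/4$ the right side is at most $(e^{5/4}/4)^{N+1}<1$. Hence

$$
|\xi_j|>\frac{N+1}{4},\qquad \sum_j\frac1{|\xi_j|}\le4. \tag{2.8}
$$

**Algorithm 1 (one round).**

1. The given strategy selects a block of size at least $2$ and a nonempty batch of shifts. The choice may depend on everything computed so far.
2. Draw $z'$ and $z$, independently and uniformly, from the discs $|z'|\le1/(32n^2L_1)$ and $|z|\le1/(2\Omega)$.
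3. Perform sweeps on the block with the shifts $\xi_1/z',\dots,\xi_N/z'$, and then with $\xi_1/z,\dots,\xi_N/z$.
4. Perform sweeps with the shifts of the batch.
5. Deflate all subdiagonal entries of modulus at most $\mathrm{tol}$.

The batch must be chosen before $z$ and $z'$ are drawn. The variable $z$ protects the sweeps of the batch. The variable $z'$ protects the sweeps that introduce $z$, and it is so small that its own sweeps are safe deterministically.

Each round adds $2N$ sweeps. If the batches contain at least $N$ shifts, this multiplies the work per round by at most $3$.

## 3. Stability analysis

In Sections 3.1 and 3.2 we use no rank structure. Throughout, $A$ denotes an unreduced Hessenberg matrix of size between $2$ and $n$.

### 3.1. Regular Hessenberg matrices

For a square matrix $X$, let

$$
\operatorname{vol}_m(X)=\|Xe_1\wedge\cdots\wedge Xe_m\|.
$$

This is the Euclidean norm of the vector of all $m\times m$ minors of the first $m$ columns. Since $m\le n$,

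$$
\|Y-I\|\le\frac1{2n}\quad\Longrightarrow\quad \tfrac12\operatorname{vol}_m(X)\le\operatorname{vol}_m(YX)\le2\operatorname{vol}_m(X). \tag{3.1}
$$

We call $A$ **$L$-regular** if

$$
\operatorname{vol}_m(e^{\zeta A})\le11\quad\text{for all }m\text{ and all complex }|\zeta|\le1/L.
$$

If $q(A)=QR$ is nonsingular and $A'=Q^*AQ$, then

$$
\operatorname{vol}_m(e^{\zeta A'})=\frac{\operatorname{vol}_m(e^{\zeta A}q(A))}{\operatorname{vol}_m(q(A))}. \tag{3.2}
$$

Regularity at the two ends of a sweep controls all the intermediate matrices.

**Lemma 3.1.** *If $A$ is $L$-regular, then $|\beta_i|\le11L$. If a sweep takes $A$ to a matrix that is also $L$-regular, then after every rotation the entries on and below the diagonal have modulus at most $22L$.*

*Proof.* Partition a matrix $X$ with a leading block $X_{11}$ of size $m$. The derivative of $e^{\zeta X}e_1\wedge\cdots\wedge e^{\zeta X}e_m$ at zero has norm

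$$
g_m(X)=\big(|\operatorname{tr}X_{11}|^2+\|X_{21}\|_F^2\big)^{1/2}.
$$

Cauchy's estimate gives $g_m\le11L$ for an $L$-regular matrix.

For unitary $Z$, the number $g_m(Z^*AZ)$ depends only on the span of the first $m$ columns of $Z$. For $Z=Q_k$ this span agrees with that of $Q$ if $m\le k$, and with that of $I$ if $m>k$. Hence $g_m\le11L$ for all intermediate matrices. Each diagonal entry is a difference of two leading traces. ∎

To pass through deflations we need a quantity that is inherited by diagonal blocks. For $i\le j$, let $\pi_{ij}=A_{ij}\beta_i\cdots\beta_{j-1}$, and define

$$
\nu(A)=\max\Big\{\max_i|\beta_i|,\ \max_{i\le j}|\pi_{ij}|^{1/(j-i+1)}\Big\}.
$$

Passing to a principal submatrix on consecutive indices cannot increase $\nu$.

If $\nu(A)\le L$, let $D$ be diagonal with $D_1=1$ and $D_{i+1}=D_i|\beta_i|/L$. Then

$$
D_1\ge D_2\ge\cdots>0,\qquad |(D^{-1}AD)_{ij}|\le L\quad\text{for all }i,j. \tag{3.3}
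$$

The next two lemmas show that regularity and a bound on $\nu$ are equivalent up to powers of $n$.

**Lemma 3.2.** *If $A$ is $L$-regular, then $\nu(A)\le144n^2L$.*

*Proof.* The subdiagonal is covered by Lemma 3.1. Let $\tau_m(\zeta)$ be the leading principal minor of order $m$ of $e^{\zeta A}$, with $\tau_0=1$. We have $\tau_m(0)=1$ and $|\tau_m|\le11$ for $|\zeta|\le1/L$. By Schwarz's lemma,

$$
|\tau_m(\zeta)-1|\le\tfrac12\quad\text{for }|\zeta|\le\theta:=\frac1{24L}.
$$

On this disc there is a holomorphic factorization $e^{\zeta A}=\mathcal L\,\mathcal U$, with $\mathcal L$ unit lower triangular and $\mathcal U$ upper triangular. The matrix

$$
B(\zeta)=\mathcal L^{-1}A\mathcal L=\mathcal UA\,\mathcal U^{-1}
$$

is Hessenberg, and $B(0)=A$. Differentiating the factorization gives $B=\mathcal L^{-1}\dot{\mathcal L}+\dot{\mathcal U}\mathcal U^{-1}$. If $B_-$ is the strictly lower triangular part of $B$, it follows that

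$$
B_{mm}=\frac{d}{d\zeta}\log\frac{\tau_m}{\tau_{m-1}},\qquad \dot B=BB_--B_-B.
$$

Let $\beta_i$ and $\pi_{ij}$ now refer to $B(\zeta)$, with terms whose indices are out of range set to zero. The last equation says that $\dot B_{ij}=B_{i,j+1}\beta_j-\beta_{i-1}B_{i-1,j}$. In particular, $\dot\beta_i=\beta_i(B_{i+1,i+1}-B_{ii})$. Therefore

$$
\pi_{i,j+1}-\pi_{i-1,j}=\dot\pi_{ij}-(\pi_{jj}-\pi_{ii})\pi_{ij}. \tag{3.4}
$$

Let $M_k$ be the maximum of $|\pi_{i,i+k}|$ over all $i$ and over $|\zeta|\le\theta(1-k/n)/2$. Since $|\log\tau_m|\le1$ for $|\zeta|\le\theta$, Cauchy's estimate gives $M_0\le4/\theta$.

Sum (3.4) along a diagonal, so that the left side telescopes. Applying Cauchy's estimate on discs of radius $\theta/(2n)$, we obtain

$$
M_k\le n\Big(\frac{2n}{\theta}+\frac8\theta\Big)M_{k-1}\le\frac{6n^2}{\theta}M_{k-1}.
$$

Hence $M_k\le(144n^2L)^{k+1}$. Evaluation at $\zeta=0$ proves the claim. ∎

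**Lemma 3.3.** *Let $\nu(A)\le L$, and let $q(x)=\prod_j(1-x/\sigma_j)$ with $\sum_j1/|\sigma_j|\le1/(8n^2L)$. The product may be empty. Then $\frac12\le\operatorname{vol}_m(q(A))\le2$ for all $m$, and the sweeps with these shifts produce an $8n^2L$-regular matrix.*

*Proof.* Take $D$ as in (3.3) and put $B=D^{-1}AD$, so that $\|B\|\le nL$. For $|\zeta|\le1/(8n^2L)$, the matrix $Y=e^{\zeta B}q(B)$ satisfies

$$
\|Y-I\|\le e^{1/(4n)}-1\le\frac1{2n}.
$$

Each $m\times m$ minor of the first $m$ columns of $DYD^{-1}$ is the corresponding minor of $Y$ times a weight. The weights are at most $1$ because $D$ is nonincreasing, and the leading minor has weight $1$. Thus

$$
\tfrac12\le|\det Y_{1:m,1:m}|\le\operatorname{vol}_m(e^{\zeta A}q(A))\le\operatorname{vol}_m(Y)\le2.
$$

Both claims follow, the second by (3.2). ∎

### 3.2. Growth for a general matrix

There are at most $n-1$ deflations. Each iterate is therefore unitarily similar to a matrix within distance $\eta/2$ of $A_0$. The resolvent of a block is a submatrix of the resolvent of the iterate, so every block $A$ satisfies

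$$
\|(xI-A)^{-1}\|\le2/\eta\quad\text{for }|x|\ge\Omega. \tag{3.5}
$$

For $f$ holomorphic on the closed disc of radius $\Omega$, Cauchy's formula then gives

$$
\|f(A)\|\le\frac{2\Omega}{\eta}\max_{|x|=\Omega}|f(x)|. \tag{3.6}
$$

The following lemma is the central step. It makes no assumption on the entries of $A$ or on the number of the other shifts.

**Lemma 3.4.** *Let $A$ satisfy (3.5), and let $q$ be a fixed polynomial with $q(A)$ nonsingular. Let $z$ be uniform in the disc of radius $\theta\le1/(2\Omega)$ centered at zero. Apply to $A$, in any order, the sweeps whose shifts are the zeros of $E_N(zx)q(x)$. The result is $(\Lambda/\theta)$-regular with probability at least $1-\alpha/S$.*

*Proof.* For $|w|\le1/\Omega$, the estimates (2.7) and (3.6) give

$$
\|e^{-wA}E_N(wA)-I\|\le\frac{2e\Omega}{\eta\,(N+1)!}\le\frac1{2n}. \tag{3.7}
$$

Fix $m$, and let $f(w)$ be the exterior product of the first $m$ columns of $E_N(wA)q(A)$. This is a vector polynomial of degree at most $nN$, and it does not vanish for $|w|\le1/\Omega$.

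Let $y$ be uniform on the unit sphere of the space in which $f$ takes values. By unitary invariance, $\mathbb E_y\log|y^*f(w)|$ differs from $\log\|f(w)\|$ by a finite constant. For almost every $y$, the scalar polynomial $y^*f$ is nonzero and has at most $nN$ zeros $w_i(y)$. Put

$$
\ell(z)=\mathbb E_y\sum_i\frac1{|z-w_i(y)|}.
$$

Factor $y^*f$, use $\log|1+t|\le|t|$, and average over $y$. For $|\zeta|\le\theta$ this gives

$$
\|f(z+\zeta)\|\le e^{|\zeta|\ell(z)}\|f(z)\|. \tag{3.8}
$$

Let $L=\Lambda/\theta$, and let $\mathcal B$ be the part of the disc on which $\ell>L$. Write its area as $\pi\theta^2b$. Among sets of a given area, the integral of $1/|z-w|$ is largest on a disc centered at $w$. Therefore

$$
L\pi\theta^2b\le\int_{\mathcal B}\ell\le nN\cdot2\pi\theta\sqrt b,
$$

so $b\le4n^2N^2/\Lambda^2$. The union of these sets over all $m$ has probability at most $4n^3N^2/\Lambda^2=\alpha/S$.

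Take $z$ outside this union and $|\zeta|\le1/L\le\theta$. By (3.1), (3.7) and (3.8),

$$
\operatorname{vol}_m\big(e^{\zeta A}E_N(zA)q(A)\big)\le2\operatorname{vol}_m\big(e^{(z+\zeta)A}q(A)\big)\le4\|f(z+\zeta)\|\le4e\|f(z)\|.
$$

Since $4e<11$, the claim follows from (3.2). ∎

**Theorem 3.5.** *Let $A_0$ be an unreduced Hessenberg matrix satisfying (2.5). Run Algorithm 1 in exact arithmetic with any strategy. With probability at least $1-\alpha$, the following hold for each of the sweeps numbered $N+1,\dots,S$.*

1. *The active block is $L_2$-regular before and after the sweep, and all other blocks have $\nu\le L_1$.*
2. *After every rotation, all entries on and below the diagonal have modulus at most $22L_2$.*
3. *After the sweep, every block is diagonally similar to a matrix with entries of modulus at most $144n^2L_2$.*

*If $\nu(A_0)\le L_1$, these statements hold for the first $N$ sweeps as well. Here $L_2=76800\,n^7N^2S\,\Omega/\alpha$.*

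*Proof.* Condition on the history up to step 1 of a round, including the choice of the batch. Consider the matrix produced by the $j$th sweep of this round.

If $N\le j<2N$, condition also on $z$ and apply Lemma 3.4 to $z'$. The matrix is $L_2$-regular, except with probability $\alpha/S$.

If $j\ge2N$, condition on $z'$ and apply Lemma 3.4 to $z$. The matrix is $2\Omega\Lambda$-regular, except with probability $\alpha/S$.

The conditioning determines which sweeps belong to the round. Each of the first $S$ sweeps thus produces such an exception with probability at most $\alpha/S$. With probability at least $1-\alpha$ no exception occurs, and we assume this from now on.

At the end of step 4, Lemma 3.2 gives

$$
\nu\le288n^2\Omega\Lambda\le L_1/2 \tag{3.9}
$$

for the active block. The blocks created in step 5 inherit this bound. The first round acts on the whole matrix, so every later round starts with $\nu\le L_1$ on all blocks.

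If a round starts with $\nu\le L_1$, then (2.8) gives $\sum_j|z'/\xi_j|\le1/(8n^2L_1)$. By Lemma 3.3, the active block is $8n^2L_1$-regular at the start and after each of the first $N$ sweeps. This proves part 1. Part 2 follows from Lemma 3.1, and part 3 from Lemma 3.2 and (3.3). ∎

The large polynomial in Theorem 3.5 comes from the random sweeps. During the sweeps of a batch, the proof bounds the entries on and below the diagonal of the active block by $88\,n^{3/2}N\sqrt{S/\alpha}\,\Omega$.

### 3.3. Growth for colleague matrices

The factor $\gamma_1$ also involves the superdiagonal, which cannot be bounded for a general matrix. We first bound the product of a superdiagonal entry with the block below it. We then use a property of $F_0$ to treat the case in which that block is small.

For a square matrix $X$, put

$$
h_i(X)=|X_{i,i+1}|,\qquad b_i(X)=\|X_{i+1:\mathrm{end},\,1:i}\|.
$$

**Lemma 3.6.** *Suppose that a sweep takes $A$ to $A'$ and that both are $L$-regular. Let $X$ and $X'$ be the matrices just before and just after the rotation $G_k$. Then*

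$$
\min\{h_k(X)b_k(X),\ h_k(X')b_k(X')\}\lesssim L^2.
$$

*Proof.* Put $\mu=22L$, $\nu_0=144n^2L$ and $h=h_k(X)$. The description of the column spans in Lemma 3.1 gives $b_k(X)=|\beta_k|$ and $b_k(X')=|\beta_k'|$. Both are at most $\mu$, so we may assume $h>8\mu$.

*Shifts with $|\sigma|\le8n^2\nu_0$.* The rotation acts by similarity on the $2\times2$ submatrix of $X$ with indices $k,k+1$. The upper right entry contributes a vector of norm $|s_k|h$ to the first column of the result. The three other entries are bounded by $\mu$ both before and after the rotation. Hence

$$
|s_k|h\le(\sqrt2+\sqrt3)\mu\le4\mu,\qquad h_k(X')\le2h.
$$

In particular, $|c_k|\ge1/2$.

Row $k+1$ of $Q_k^*(A-\sigma I)$ vanishes in the first $k$ columns. Let $\phi$ be its diagonal entry. Then

$$
|X'_{k+1,k+1}-\sigma|=|c_k\phi|,\qquad |r_{k+1,k+1}|^2=|\phi|^2+|\beta_{k+1}|^2,
$$

where the last term is absent for the final rotation. Thus $|r_{k+1,k+1}|\le3\mu+2|\sigma|$. By (2.2),

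$$
h_k(X')\,|\beta_k'|\le8\mu(3\mu+2|\sigma|)\lesssim L^2.
$$

*Shifts with $|\sigma|>8n^2\nu_0$.* Lemmas 3.2 and 3.3 give $\prod_{l\le m}|r_{ll}/\sigma|\in[1/2,2]$ for all $m$. Hence $|r_{ll}|\ge|\sigma|/4\ge2\nu_0$, and (2.2) gives $|s_l|\le|\beta_l|/(2\nu_0)$.

We have $X_{k,k+1}=(Q_{k-1}e_k)^*Ae_{k+1}$ and $|(Q_{k-1})_{ik}|\le|s_i\cdots s_{k-1}|$ for $i\le k$. Therefore

$$
h\,|\beta_k|\le\sum_{i\le k}\frac{|\pi_{i,k+1}|}{(2\nu_0)^{k-i}}\le2\nu_0^2.\qquad∎
$$

Define

$$
t_i=\|u_{i:n}\|,\qquad w_i=\|v_{1:i}\|,
$$

so that $\gamma_1(u,v)\le\max_it_iw_{i+1}$. To allow for deflations and rounding errors, we consider matrices of the form

$$
M=Z^*F_0Z+\Delta+uv^*,\qquad Z^*Z=I,\qquad \|\Delta\|,\ \|u-Z^*e_1\|\le\frac1{8n^2}. \tag{3.10}
$$

**Lemma 3.7.** *Let $M$ have the form (3.10) and be Hessenberg except for at most one entry. Suppose that its entries on and below the diagonal have modulus at most $\mu$, where $\mu\ge1$. Then, for $1\le i<n$,*

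$$
t_iw_{i+1}\le8n^2\big(h_i(M)b_i(M)+36\mu^2\big).
$$

*Proof.* Write $F=Z^*F_0Z$, $h=h_i(M)$, $b=b_i(M)$ and $H=t_iw_{i+1}$. The submatrix $M_{j:n,1:j}$ has at most four nonzero entries, and $\|F+\Delta\|\le2$. Hence $t_jw_j\le4\mu$ for every $j$, and $b\le2\mu$. Moreover,

$$
H\le|u_iv_{i+1}|+t_iw_i+t_{i+1}w_{i+1}\le h+10\mu,
$$

and $H\,t_{i+1}w_i=(t_iw_i)(t_{i+1}w_{i+1})\le16\mu^2$. It follows that

$$
H\,(b+t_{i+1}w_i)\le hb+36\mu^2.
$$

This proves the claim if $b+t_{i+1}w_i\ge1/(8n^2)$.

Otherwise, $\|F_{i+1:n,1:i}\|\le1/(4n^2)$. Take a unit eigenvector of the Hermitian matrix $F_{i+1:n,i+1:n}$, with eigenvalue $\lambda\in[-1,1]$, and extend it by zeros to a vector $g\in\mathbb C^n$. Then $y=Zg$ satisfies

$$
(F_0-\lambda I)y=f,\qquad \|f\|\le\frac1{4n^2}.
$$

Solving the first $n-1$ equations from the top gives

$$
y_j=U_{j-1}(\lambda)y_1+2\sum_{l<j}U_{j-1-l}(\lambda)f_l,
$$

with $\sqrt2\,y_n$ on the left when $j=n$. Hence $1=\|y\|\le n^{3/2}|y_1|+2n^2\|f\|$, and so $|y_1|\ge1/(2n^{3/2})$. By (3.10),

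$$
t_{i+1}\ge|u^*g|\ge|y_1|-\frac1{8n^2}\ge\frac1{4n^{3/2}}.
$$

Since $t_i\le2$ and $w_{i+1}\le4\mu/t_{i+1}$, we obtain $H\le32n^{3/2}\mu$, which implies the claim. ∎

We can now prove the main result on colleague matrices.

**Theorem 3.8.** *Let $p$ be monic of degree $n\ge3$ in the Chebyshev basis, and let $\rho\ge1$ bound the moduli of its roots. Run Algorithm 1 on (2.1) in exact arithmetic, with any strategy and with*

$$
\Omega=4n\rho,\qquad \eta=\frac{2n}{\|p\|},\qquad \mathrm{tol}\le\min\Big\{\frac1{\|p\|},\frac1{8n^3}\Big\}.
$$

*Then $N=O(\log(n\rho\|p\|))$. With probability at least $1-\alpha$, throughout the first $S$ sweeps the stored diagonal, subdiagonal and bulge entries have modulus $\lesssim\rho$, and*

$$
\hat\gamma_1(p)\lesssim\rho^2.
$$

*Proof.* Let $|x|\ge4n\rho$ and $Y=(xI-F_0)^{-1}$, so that $\|Y\|\le1/(3n)$. Comparing the linear factors of $p$ and $T_n$ gives

$$
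|1-v_0^*Ye_1|=\Big|\frac{p(x)}{T_n(x)}\Big|\ge\Big(1-\frac1{2n}\Big)^n\ge\frac12.
$$

By the Sherman–Morrison formula,

$$
\|(xI-C)^{-1}\|\le\frac1{3n}+\frac{\sqrt2\,\|p\|}{9n^2}\le\frac{\|p\|}{2n}.
$$

Thus (2.5) holds. The bound on $N$ follows from $\Omega/\eta=2\rho\|p\|$.

By (2.4), $|C_{1j}|\le1+(2n\rho)^j\le\Omega^j$. All entries outside the first row have modulus at most $1$, so $\nu(C)\le\Omega\le L_1$. Theorem 3.5 therefore applies from the first sweep. Assume that its conclusions hold. They give the bound $\mu=22L_2\lesssim\rho$ on the stored entries.

Every matrix in the run has the form (3.10), because the deflations contribute at most $n\cdot\mathrm{tol}$ to $\Delta$. By Lemma 3.7, it suffices to bound $h_ib_i$ for each index $i$. There are three cases.

- If $i$ separates two blocks, then $b_i=0$.
- Suppose that $i,i+1$ lie in one block, and that $G_i$ is neither the last rotation applied nor the next one in a sweep on that block. Then $h_i$ and $b_i$ have the values that they take in a Hessenberg iterate before or after a sweep. Hence $h_ib_i=|\pi_{i,i+1}|\le(144n^2L_2)^2$.
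- In the remaining case, the matrix is the one just before or just after $G_i$. This rotation changes neither $t_i$ nor $w_{i+1}$. We may therefore apply Lemma 3.7 to whichever of the two matrices attains the minimum in Lemma 3.6.

In all cases $t_iw_{i+1}\lesssim L_2^2\lesssim\rho^2$. ∎

Part 2 of Proposition 2.2, with $n$ fixed and $\rho\to\infty$, shows that the exponent of $\rho$ cannot be reduced. For the polynomial in part 1 and polynomially many sweeps, the random shifts reduce the growth from exponential to polynomial in $n$.

### 3.4. Stability as a polynomial rootfinder

We now use the standard floating point model, without underflow or overflow. Rotation parameters and random shifts are computed with relative errors $O(\epsilon_m)$. Write $K=\|p\|$.

We use the analysis of [7, Section 4]. Each computed rotation acts as an exactly unitary similarity, up to an error $\lesssim K\epsilon_m$ in the matrix and normwise relative errors $\lesssim\epsilon_m$ in $u$ and $v$. We also need to know that the implicit sweep retains its shift. The argument below adapts the one in [17].

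**Lemma 3.9.** *Apply a floating point sweep with shift $\sigma$ to a computed unreduced block $A$. Let $Q$ be the product of the associated unitary rotations, and put $K'=K+|\sigma|$. There is an upper triangular $R$ with*

$$
\|A-\sigma I-QR\|\lesssim K'\epsilon_m.
$$

*The computed block remains unreduced unless the least singular value of $A-\sigma I$ is $\lesssim K'\epsilon_m$.*

*Proof.* Call a quantity *small* if its modulus is $\lesssim K'\epsilon_m$. Let

$$
W=\begin{bmatrix}a&h\\ b&d\end{bmatrix}
$$

be the computed submatrix to which $G_k$ is applied, and write $c=c_k$, $s=s_k$. Inductively $s\ne0$, because each bulge is a product of nonzero numbers. Define $\sigma_k$ by $s(a-\sigma_k)=cb$. By the construction of $G_1$, the difference $\sigma_1-\sigma$ is small. We show that $\sigma_{k+1}-\sigma_k$ is small too.

The second row of $G_k^*(W-\sigma_kI)$ has the form $(0,\phi)$. Hence the second row of $G_k^*WG_k$ is $(s\phi,\ \bar c\phi+\sigma_k)$. Its first entry is evaluated from the terms

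$$
-sca,\qquad c^2b,\qquad -s^2h,\qquad csd.
$$

Each has modulus $O(|s|K')$, since $cb=s(a-\sigma_k)$. The computed entry is therefore $s\tilde\phi$, with $\tilde\phi-\phi$ small.

The computed bulge and the entry $b_+$ to its right equal $s\beta_{k+1}$ and $\bar c\beta_{k+1}$, up to relative errors $O(\epsilon_m)$. The next rotation is determined by $s\tilde\phi$ and the bulge, so

$$
\frac{c_{k+1}b_+}{s_{k+1}}=\bar c\,\tilde\phi\,(1+O(\epsilon_m)).
$$

The next value of $a$ is $\bar c\phi+\sigma_k$ up to a small error. Thus $\sigma_{k+1}-\sigma_k$ is small, and so is $\sigma_k-\sigma$ for every $k$.

After $G_k$, row $k+1$ of the shifted matrix consequently agrees with $\phi\,e_{k+1}^*G_k$ in its first $k+1$ columns, up to a small error. Multiplying on the right by $Q_k^*$ shows that row $k+1$ of $Q_k^*(A-\sigma I)$ is small in its first $k$ columns. The later rows vanish in these columns, and the remaining rotations only combine rows with index greater than $k$. Hence the strictly lower triangular part of $Q^*(A-\sigma I)$ is small.

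Each new subdiagonal entry except the last is the norm of a pair containing a nonzero bulge. The last is $s\tilde\phi$, where $\tilde\phi$ differs by a small amount from the last diagonal entry of $R$. This proves the final claim. ∎

A sweep can be forward unstable when $A-\sigma I$, with its last column removed, is nearly rank deficient [13]. We call the sweep **$\kappa$-conditioned** if this matrix has least singular value at least $1/\kappa$. This allows $\sigma$ to be arbitrarily close to an eigenvalue.

**Theorem 3.10.** *There is an absolute constant $c_0$ with the following property. Let $p,\rho,\Omega,\eta$ be as in Theorem 3.8, let $\kappa\ge1$, and assume*

$$
\epsilon_m\le\big(nS\kappa\rho\|p\|/\alpha\big)^{-c_0}.
$$

*Run Algorithm 1 in floating point arithmetic, with $\mathrm{tol}=\epsilon_m$ and one shift in each batch. With probability at least $1-\alpha$, the computed generators satisfy $\gamma_1(u,v)\lesssim\rho^2$ throughout the first $S$ sweeps, as long as the sweeps in step 4 are $\kappa$-conditioned.*

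*On this event, if the run terminates within $S$ sweeps and all sweeps in step 4 are $\kappa$-conditioned, then the computed eigenvalues are the roots of $p+\delta p$ with*

$$
\|\delta p\|\lesssim\rho^2\,\|p\|\,\epsilon_m
$$

*to first order in $\epsilon_m$.*

*Proof.* The accumulated backward errors, including deflations, are $\lesssim K\epsilon_m$. For $c_0$ large enough, the computed matrices therefore satisfy (3.10), and their blocks satisfy (3.5).

We compare each computed round with the *reference round* that starts from the same computed data, uses the same batch and the same $z,z'$, and applies exact similarities. Call an error *negligible* if it is at most $\epsilon_m$ times a fixed polynomial in $n,S,\kappa,\rho,K,1/\alpha$.

*The random sweeps.* Let $A$ be the initial block, and let $Z_j$ be the accumulated unitary matrix after $j\le2N$ computed sweeps with shifts $\sigma_1,\dots,\sigma_j$. Lemma 3.9 gives

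$$
Z_jR_j\cdots R_1=(A-\sigma_jI+\Delta_j)\cdots(A-\sigma_1I+\Delta_1),\qquad \|\Delta_i\|\lesssim(K+|\sigma_i|)\epsilon_m.
$$

By (2.8), we have $|\sigma_i|\ge2\Omega$ and $\sum_i\Omega/|\sigma_i|\le4$. Any product of some of the factors $1-x/\sigma_i$ thus has modulus between $e^{-8}$ and $e^8$ on $|x|\le\Omega$. By (3.6), the corresponding matrix and its inverse have norm $O(\rho K)$. In particular, Lemma 3.9 shows that the computed blocks stay unreduced.

Put $q_j(x)=\prod_{i\le j}(x-\sigma_i)$. Expanding the perturbed product, we obtain

$$
Z_jR_j\cdots R_1=(I+X)\,q_j(A),\qquad \|X\|\lesssim K(\rho K)^3\epsilon_m.
$$

If $q_j(A)=ZR$ is the reference factorization, then $Z^*Z_j$ is a unitary QR factor of $I+Z^*XZ$. It is therefore within $\lesssim\|X\|$ of a diagonal unitary matrix. So $Z_j$ and $Z$ agree up to column phases and a negligible error.

*The last sweep.* Its unitary factor is determined, up to phases, by the matrix $Y$ formed by all columns of the shifted block except the last. A perturbation of $Y$ can be written as $Y+\delta Y=(I+\delta Y\,Y^\dagger)Y$. We have $\|Y^\dagger\|\le\kappa$, and also $\|Y^\dagger\|\le2/|\sigma|$ when $|\sigma|$ exceeds twice the norm of the block. Lemma 3.9 and the preceding argument show that the error in the accumulated unitary matrix is again negligible.

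*Intermediate matrices.* Within a sweep, each leading column span is one of those before or after the sweep. The computed and reference projectors onto these spans thus differ negligibly. Taking differences of consecutive projectors, the same holds for the columns, up to phases.

Consequently, all computed matrices and vectors agree with the reference ones up to a diagonal unitary similarity and a negligible error $\epsilon_1$. Such a similarity changes neither $\gamma_1$ nor $\nu$. We choose $c_0$ so that $3nK\epsilon_1\le1$. The computed and reference values of $\gamma_1$ then differ by $O(1)$.

*Induction over the rounds.* The data of a reference round are fixed before $z$ and $z'$ are drawn. The probability estimate in Theorem 3.5 therefore applies to the reference rounds. Assume that no exception occurs in them.

If a round starts with $\nu\le L_1$ on all blocks, the proof of Theorem 3.8 gives $\gamma_1\lesssim\rho^2$ in the reference round, and hence in the computed one. It remains to restore the hypothesis on $\nu$. By (3.9), the reference block ends with $\nu\le L:=L_1/2$. Perturbing its entries by $\epsilon_1$ keeps the subdiagonal below $2L$, and changes $\pi_{i,i+k}$ by at most $3nK\epsilon_1(2L)^k$. The computed products thus satisfy

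$$
|\pi_{i,i+k}|\le L^{k+1}+(2L)^k\le(2L)^{k+1}.
$$

The computed block has $\nu\le L_1$, which completes the induction. The last statement follows from Theorem 2.1. ∎

## 4. Rootfinding for functions on $[-1,1]$

When $p$ is only an approximation of a function, it may be replaced by another polynomial of the same accuracy. This removes the dependence on $\rho$. Raising the degree by one, for a related purpose, is suggested in [15, Remark 2.2].

**Corollary 4.1.** *Let $p$ have degree at most $n$ and $\|p\|=1$. For $0<\epsilon\le1/8$, put*

$$
\ell=\lceil\log_2(1/\epsilon)\rceil,\qquad \tilde p=T_{n+\ell}+p/\epsilon.
$$

*Then $|\epsilon\tilde p-p|\le\epsilon$ on $[-1,1]$. Run Algorithm 1 on $\tilde p$ in exact arithmetic, with the parameters and tolerance of Theorem 3.8 for $\rho=4$. With probability at least $1-\alpha$, the factor $\hat\gamma_1(\tilde p)$ is bounded during the first $S$ sweeps by a polynomial in $n,\ell,S,1/\alpha$ that does not depend on $p$.*

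*Proof.* The first claim follows from $|T_{n+\ell}|\le1$. The coefficient of $T_{n+\ell-k}$ in $\tilde p$ vanishes for $0<k<\ell$, and has modulus at most $1/\epsilon\le2^k$ for $k\ge\ell$. By (2.4), all roots have modulus at most $4$. Since $\|\tilde p\|\le2/\epsilon$, Theorem 3.8 gives the result. ∎

## 5. Conclusions

The growth in the rank-structured QR iteration has two sources. Large roots cause growth that no shifting strategy can avoid. The iteration can also produce growth close to $\|p\|$ when all roots are small, and the usual shifts do so on a simple example. In exact arithmetic, logarithmically many random shifts per batch reduce this second kind of growth to a polynomial factor, with high probability and for any adaptive strategy. The underlying bound on the iterates holds for every Hessenberg matrix.

Our analysis covers single-shift sweeps and standard deflation. Shifts may be taken from a trailing window, but the similarities performed by aggressive early deflation are not covered, and neither is the double-shift iteration. We have not tested the safeguard numerically. It remains open whether the floating point result extends to $\|p\|\approx1/\epsilon_m$, and whether the Wilkinson shift alone gives small growth for typical polynomials.
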